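\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\U{\mathcal{U}}
\def\M{\mathcal{M}}
\def\Co{\mathcal{C}}
\def\Mall{\mathcal{M}_{all}}
\def\g{\gamma}
\def\re{\rightsquigarrow}
\def\rg{\rightsquigarrow_\gamma}
\def\eps{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Controlled symmetries beyond contraction,\\
an exact criterion for open convex classes of Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contracting neural network reproduces the spatio-temporal symmetries that
it shares with its input, but it cannot be multistable. We determine what
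can replace contraction for a symmetry $\g$ of finite order and for systems
whose Jacobians stay in a compact part of an open convex $\g$-invariant set
$\A$. The symmetry passes to all bounded solutions of all such equivariant
systems, for all time shifts, if and only if no nonzero solution of
$\dot\delta\in\A\delta$ satisfies $\g\delta(\tau)=-\delta(0)$ with $\tau>0$.
This holds in every dimension. We deduce robustness to input errors, and a
weakening of contraction toward a subspace for spatial symmetries.
\end{abstract}

\section{Introduction}

One neural circuit can serve several purposes if its input decides which
pattern of activity it displays. Many such patterns are symmetries.
Synchronized groups of neurons correspond to a spatial symmetry $x=\g x$, and
gaits or rotating waves to a spatio-temporal symmetry $x(t)=\g x(t+T)$.

G\'erard and Slotine~\cite{GS} showed that contraction~\cite{LS} transfers
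these symmetries from the dynamics to the trajectories. For spatial
symmetries, contraction toward a subspace is enough \cite[Theorem~5]{GS}.
For spatio-temporal symmetries they need contraction of the whole system
\cite[Theorem~4]{GS}, and their discussion asks for a weaker condition.
Full contraction is costly for a neural model, since it rules out any memory
based on multistability. The results were extended to general norms and
virtual systems in~\cite{RS}, and to Banach spaces in~\cite{SS}, still under
contraction hypotheses.

For $\g=I$ the question is whether the bounded solutions of a periodic system
acquire its period. Massera~\cite{Ma} proved that they do for scalar
equations. R.~A.~Smith~\cite{RAS} and Anikushin~\cite{An} proved it given a
quadratic form with one negative direction that satisfies a decay inequality,
a hypothesis close to $1$-dominance~\cite{FS}. It also holds for tridiagonal
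cooperative systems~\cite{HLS,MS}, and for systems with suitable nested
invariant cones~\cite{Te} (see also~\cite{Zh}). These are sufficient
conditions, each of which starts from a given metric, form or family of cones.

Here we obtain a condition that is necessary and sufficient for a class of
systems. Let $\g$ have finite order, and consider the systems whose Jacobians
stay in a compact part of an open convex $\g$-invariant set $\A$. The symmetry
fails to transfer if a \emph{linear} system in the class has a nonzero
solution with $\g x(t+T)=-x(t)$. We call this a flip, and we prove that it is
the only obstruction (Theorem~\ref{thm:main}). For $\g=I$ this says the
following. If some periodic system in the class has a bounded solution that
does not entrain, for instance a subharmonic of order three or a chaotic
solution, then some periodic linear system in the class has the Floquet
multiplier $-1$.

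Section~\ref{sec:sym} gives this theorem and a consequence for spatial
symmetries. Section~\ref{sec:input} treats input errors, and
Section~\ref{sec:control} gives rates, an explicit test and examples. The
longer proofs are in the appendix. We begin with the known results that we use.

\section{Contraction and linear splittings}

\subsection{Basic results}
We study $\dot x=f(x,t)$ in $\R^n$. All fields are locally bounded, measurable
in $t$ and $C^1$ in $x$. The Jacobian $Df$ is assumed continuous in $x$
uniformly on bounded sets of $(x,t)$. We write $|\cdot|$ for the Euclidean
and operator norms, and $B_R$ for the closed ball of radius $R$ about $0$.
The difference $\delta=y-x$ of two solutions satisfies
\begin{equation}\label{eq:secant}
\dot\delta=A(t)\delta,\qquad
A(t)=\int_0^1 Df\big(x(t)+s\delta(t),t\big)\,ds .
\end{equation}
If $\mu(Df)\le-\lambda<0$ for the matrix measure $\mu$ of some norm, then
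$\delta$ decays exponentially, and $f$ is \emph{contracting} in that
norm~\cite{LS,RS}. Let $\Pi$ be the orthogonal projection onto the orthogonal
complement of a subspace $\M$. If $\Pi Df|_{\M^\perp}$ satisfies such an
inequality, $f$ \emph{contracts toward} $\M$~\cite{PS,GS}. The line
$\Mall=\{x_1=\dots=x_n\}$ is the main example.

\subsection{Selgrade's splitting}
Let $K$ be a compact convex set of matrices. Let $\U$ be the set of measurable
\emph{signals} $A:\R\to K$, with the weak$^*$ topology of $L^\infty$. Write
$\theta_tA=A(t+\cdot)$, and let $\Phi(t,A)$ be the fundamental matrix of
$\dot\delta=A(t)\delta$ with $\Phi(0,A)=I$.

\begin{thm}[{Selgrade~\cite{Se}; in this form, \cite[Chapters 4 and 5]{CK}}]
\label{thm:selgrade}
The space $\U$ is compact and metrizable, and $\theta,\Phi$ are continuous.
There is a splitting $\R^n=E_1(A)\oplus\dots\oplus E_m(A)$, continuous in $A$,
with $\Phi(t,A)E_j(A)=E_j(\theta_tA)$ and the following properties.
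\begin{itemize}
\item[(a)] The projectivized bundles $\mathbb PE_j$ are the chain recurrent
components of the induced flow on $\U\times\mathbb P^{n-1}$. In particular,
every recurrent point lies in one of them, and any two points of
$\mathbb PE_j$ are joined by finitely many pieces of trajectories, each of
duration at least $1$, with arbitrarily small jumps.
\item[(b)] Put $F_j=E_1\oplus\dots\oplus E_j$ and
$G_j=E_j\oplus\dots\oplus E_m$, with $F_0=G_{m+1}=\{0\}$. There are
$C,\kappa>0$ such that $|\Phi(t,A)w|\le Ce^{-\kappa t}|\Phi(t,A)v|$ for all
$t\ge0$ and all unit vectors $v\in F_j(A)$, $w\in G_{j+1}(A)$.
\end{itemize}
\end{thm}

We call $E_j$ \emph{contracting} if $\Phi(t,A)|_{E_j(A)}$ decays exponentially
as $t\to+\infty$, uniformly in $A$, and \emph{expanding} if it does so as
$t\to-\infty$. Otherwise we call it \emph{neutral}.

\section{Symmetries and flips}\label{sec:sym}

\subsection{Classes of systems}
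Throughout, $\g$ is an orthogonal matrix with $\g^p=I$. (Every linear map of
finite order is orthogonal for some inner product.) A \emph{class} is a
nonempty open convex set $\A$ of real $n\times n$ matrices with
$\g\A\g^{-1}=\A$. A field is \emph{of class} $\A$ if its Jacobians lie in a
compact subset of $\A$. From now on $K$ denotes a compact convex subset of
$\A$ with $\g K\g^{-1}=K$, and $L=\max_{A\in K}|A|$. Every compact subset of
$\A$ lies in such a $K$.

For nonzero vectors, write $v\re w$ if a solution of $\dot\delta=A(t)\delta$,
with a signal in some $K$, has $\delta(0)=v$ and $\delta(\tau)=w$ for some
$\tau>0$. A \emph{flip} is a nonzero solution of this kind with
\[
\g\,\delta(\tau)=-\delta(0).
\]
Thus $\A$ has a flip exactly when $v\re-\g^{-1}v$ for some $v$. We also write
$v\rg w$ if $v\re\g^lw$ for some integer $l$. Both relations are transitive.
Both are preserved when $v$ and $w$ are multiplied by $\g$ or by the same
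nonzero scalar.

\begin{lem}\label{lem:steer}
Given $K$ and $\tau_0>0$, there is $\eta\in(0,\frac12)$ with the following
property. Let $\delta$ be a solution with a signal in $K$, let
$\tau\ge\tau_0$, and let $v,w\ne0$ satisfy $|\delta(0)-v|\le\eta|v|$ and
$|\delta(\tau)-w|\le\eta|w|$. Then $v\re w$, in time $\tau$. In particular
$\re$ is an open relation.
\end{lem}

\begin{proof}
Fix a smooth $\varphi$ with values in $[0,1]$, equal to $0$ near $0$ and to
$1$ from $\tau_0/2$ on. Choose $B$ with $(I+B)v=\delta(0)$ and $|B|\le\eta$.
Then $\Phi\,(I+\varphi B)$ is the fundamental matrix of the signal
\[
A+\dot\varphi\,\Phi B(I+\varphi B)^{-1}\Phi^{-1}=A+O(\eta),
\]
where the constant depends only on $K$ and $\tau_0$. For small $\eta$ this
signal stays in a compact subset of $\A$. Its solution from $v$ equals
$\delta$ from time $\tau_0/2$ on. The same construction in reversed time
corrects the other end.
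\end{proof}

\begin{lem}\label{lem:noflip}
If $\A$ has no flip, then no vector satisfies $v\rg-v$.
\end{lem}

The proof is in Appendix~\ref{app:lines}.

\subsection{Spatio-temporal symmetries}
Let $T>0$. Following~\cite{GS}, put $h=(\g,T)$ and $(hx)(t)=\g x(t+T)$. A
function is \emph{$h$-symmetric} if $hx=x$, and a field is
\emph{$h$-equivariant} if
\[
f(\g x,t)=\g f(x,t+T).
\]
Such functions and fields are $pT$-periodic. If $f$ is $h$-equivariant with
Jacobians in $K$, then $h$ maps solutions to solutions, and
\[
P:x(0)\mapsto\g x(T)
\]
is a bi-Lipschitz diffeomorphism of $\R^n$ with $P^kx(0)=\g^kx(kT)$. Its fixed
points give the $h$-symmetric solutions. Let $\eta=\eta(K,T)$ be given by
Lemma~\ref{lem:steer}. By \eqref{eq:secant}, for $k\ge1$ and $v,w\ne0$,
\begin{equation}\label{eq:pair}
|b-a-v|\le\eta|v|\ \text{ and }\ |P^kb-P^ka-w|\le\eta|w|
\quad\Longrightarrow\quad v\rg w .
\end{equation}

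An \emph{$\eps$-chain} is a sequence $z_0,\dots,z_N$, $N\ge1$, with
$|Pz_k-z_{k+1}|\le\eps$. A point $z$ is \emph{chain recurrent} if one bounded
set contains, for every $\eps>0$, an $\eps$-chain from $z$ to $z$. Limit
points of bounded forward or backward orbits are chain recurrent. Most of the
work lies in the next lemma.

\begin{lem}\label{lem:fixed}
If $\A$ has no flip and $f$ is $h$-equivariant of class $\A$, then every chain
recurrent point of $P$ is fixed.
\end{lem}

The proof occupies Appendices~\ref{app:lines}--\ref{app:homotopy}. We first
show that chain recurrent points are periodic. We then show that a periodic
orbit that is not a fixed point forces a second one at a definite distance.
Such orbits therefore cannot all disappear when $f$ is deformed into a
hyperbolic linear field, which has none.

We can now state the main result.

\begin{thm}\label{thm:main}
For a class $\A$ the following are equivalent.
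\begin{itemize}
\item[(i)] $\A$ has no flip.
\item[(ii)] For every $T>0$ and every $(\g,T)$-equivariant field of class
$\A$, each solution bounded on $[0,\infty)$ converges to a
$(\g,T)$-symmetric solution.
\end{itemize}
If $\A$ has a flip and contains a Hurwitz matrix commuting with $\g$, then for
some $T$ there is a smooth $h$-equivariant field of class $\A$ with a locally
exponentially stable solution satisfying $hx=-x\ne0$.
\end{thm}

\begin{proof}
Assume (i), and let $x$ be bounded on $[0,\infty)$. By Lemma~\ref{lem:fixed}
the limit set of $a_k=P^kx(0)$ consists of fixed points. Hence
$a_{k+1}-a_k\to0$, and the limit set is connected. Suppose it is not a single
point. Then it contains three distinct points $a,b,c$. The orbit passes
arbitrarily near any one of them and later near any other. Pairing the orbit
with the third point in \eqref{eq:pair} gives
\[
b-a\ \rg\ c-a\ \rg\ c-b\ \rg\ a-b,
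\]
which contradicts Lemma~\ref{lem:noflip}. So $a_k$ tends to a fixed point $a$.
The solution $x_*$ through $a$ is $h$-symmetric, and
$|x(kT)-x_*(kT)|=|a_k-a|$. Gronwall's inequality gives (ii).

Now let $\delta$ be a flip with signal $A$, and take $T=\tau$. Extend the
signal by $A(t+T)=\g^{-1}A(t)\g$. We may assume $A$ smooth. Indeed,
mollification keeps this identity and the values in $K$, and moves $\delta(T)$
arbitrarily little. The correction in Lemma~\ref{lem:steer} then restores the
flip, and it is smooth and vanishes near $0$ and $T$. The field $A(t)x$ is
$h$-equivariant, and $h\delta=-\delta$ by uniqueness. So $\delta$ is periodic
and (ii) fails.

For the last claim we use a \emph{slow cutoff}
\begin{equation}\label{eq:cutoff}
\chi(r)=\chi_0\big(\eps\log(r/r_0)\big),\qquad |r\chi'(r)|=O(\eps),
\end{equation}
where $\chi_0$ is a fixed smooth monotone function, equal to $1$ on
$(-\infty,0]$ and to $0$ on $[1,\infty)$. Take $r_0e^{1/\eps}<\min|\delta|$,
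let $A_0$ be the Hurwitz matrix, and put
\[
f(x,t)=A(t)x+\sum_{\pm}\chi\big(|x\pm\delta(t)|\big)
\big(A_0-A(t)\big)\big(x\pm\delta(t)\big).
\]
This field is $h$-equivariant, and the two added terms have disjoint supports.
Its Jacobian is within $O(\eps)$ of the segment $[A(t),A_0]$, so it is of
class $\A$ for small $\eps$. Near $\delta(t)$ it equals
$\dot\delta+A_0(x-\delta)$.
\end{proof}

\begin{rem}\label{rem:contraction}
The set of Jacobians of an equivariant field is invariant under conjugation by
$\g$. So if $Df$ is bounded and $\mu(Df)\le-\lambda<0$, then $f$ is of class
$\{A:\mu(\g^kA\g^{-k})<0\text{ for all }k\}$. This class has no flip, since a
flip extends to a periodic solution. Thus (i) includes contraction in every
constant norm.
\end{rem}

\subsection{Spatial symmetries}
Absence of flips can also replace contraction toward a subspace. Here the
time dependence is arbitrary, and solutions need not be bounded.

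\begin{thm}\label{thm:spatial}
Let $f(\g x,t)=\g f(x,t)$, and let $\M$ be a subspace of $\Fix\g$. Suppose
that $\Pi Df|_{\M^\perp}$ stays in a compact subset of a class $\A$ on
$\M^\perp$. Suppose also that $\A$ has no flip and that $\A-sI\subset\A$ for
all $s\ge0$. Then there are $C,\lambda>0$ such that every solution satisfies,
for $t\ge t_0$ in its interval of existence,
\[
|x(t)-\g x(t)|\le Ce^{-\lambda(t-t_0)}|x(t_0)-\g x(t_0)| .
\]
\end{thm}

The proof is in Appendix~\ref{app:spatial}.

\begin{rem}
One may take for $\M$ the space $\{0\}$, the common fixed space of a family of
symmetries containing $\g$, or $\Mall$ when $\g$ is a permutation. These are
the three cases of \cite[Theorem~5]{GS}. The class in
Remark~\ref{rem:contraction} satisfies both hypotheses on $\A$. So for
equivariant fields with bounded Jacobian, and constant metrics, the
contraction hypothesis is weakened in each case.
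\end{rem}

\section{Input continuity}\label{sec:input}

Real inputs are only approximately symmetric. In a multistable system a small
error may move the state from one attractor to another, so the state itself
need not depend continuously on the input. Its symmetry defect $x-hx$,
however, stays small.

\begin{thm}\label{thm:input}
Let $f$ be $h$-equivariant, of a class with no flip. For all $R,\eps>0$ there
is $\kappa>0$ with the following property. If $\dot x=f(x,t)+\nu(t)$, and if
$|x(t)|\le R$ and $|\nu(t)|\le\kappa$ for all large $t$, then
\[
\limsup_{t\to\infty}|x(t)-\g x(t+T)|\le\eps .
\]
\end{thm}

\begin{proof}
By Gronwall's inequality the points $a_k=\g^kx(kT)$ satisfy
$|Pa_k-a_{k+1}|\le C\kappa$ for large $k$, with $C=Te^{LT}$. Let $Z_\kappa$ be
the set of points lying on a closed $2C\kappa$-chain in $B_R$. Every limit
point $a$ of $(a_k)$ is in $Z_\kappa$: take two late terms very close to $a$
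and replace both by $a$. Any limit of points of $Z_\kappa$ as $\kappa\to0$ is
chain recurrent, and so fixed by Lemma~\ref{lem:fixed}. Therefore
$\sup_{a\in Z_\kappa}|Pa-a|\to0$, and $\limsup_k|a_{k+1}-a_k|$ is small with
$\kappa$, uniformly in $x$ and $\nu$. Since $|a_{k+1}-a_k|=|(hx-x)(kT)|$,
Gronwall's inequality concludes.
\end{proof}

\section{Control}\label{sec:control}

\subsection{Main idea}
Consider $\dot x=f(x,t)+u(t)$. As observed in~\cite{GS}, this system is
$h$-equivariant if $f$ is $h$-equivariant and $u$ is $h$-symmetric. An
additive input does not change the Jacobian. So one test on $\A$ covers all
bounded $h$-symmetric inputs, whatever their amplitude, waveform and period.

\subsection{Exponential convergence}
Convergence in Theorem~\ref{thm:main} need not be exponential, as
$\dot x=-x+\tanh x$ shows. An arbitrarily small symmetric input makes it so.
Fix $\tau\in(0,T]$ with $L\tau\le\frac12$. For $c\in\R^n$, let $u_c$ be the
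$h$-symmetric input equal to $c$ on $[0,\tau)$ and to $0$ on $[\tau,T)$.

\begin{thm}
Let $f$ be $h$-equivariant with Jacobians in $K\subset\A$, where $\A$ has no
flip. For almost every $c$, each solution of $\dot x=f(x,t)+u_c(t)$ bounded on
$[0,\infty)$ converges exponentially to an $h$-symmetric solution.
\end{thm}

\begin{proof}
Let $P_c$ be the corresponding map, and let $A$ be the Jacobian along the
solution through $a$. Then
\[
\partial_cP_c(a)=\g\Phi(T,A)\int_0^\tau\Phi(t,A)^{-1}dt .
\]
This is invertible, because $|\Phi(t,A)^{-1}-I|\le e^{1/2}-1<1$ on $[0,\tau]$.
So $\{(a,c):P_c(a)=a\}$ is a $C^1$ manifold of dimension $n$. Apply Sard's
theorem to its projection on $c$. For almost every $c$, no fixed point of
$P_c$ has the multiplier $1$.

At a fixed point $\g(\theta_TA)\g^{-1}=A$. By Lemma~\ref{lem:lines}(a) in the
appendix, $DP_c=\g\Phi(T,A)$ preserves each $E_j(A)$ and acts on the neutral
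ones by positive scalars. On the others it has no eigenvalue of modulus $1$.
So all fixed points are hyperbolic, and an orbit that converges to a
hyperbolic fixed point does so exponentially.
\end{proof}

\subsection{An explicit condition}
Suppose that $\g=I_d\oplus\g_0$ in some orthonormal coordinates, with $d<n$.
Split the state into $d$ scalar blocks and a last block of size $n-d$. Let
$\alpha_i$ be the largest eigenvalue of the symmetric part of the block
$A_{ii}$, and let $r_i=\sum_{k\ne i}|A_{ik}|$.

\begin{lem}\label{lem:test}
The inequalities
\begin{equation}\label{eq:test}
\alpha_i-r_i>\alpha_{i+1}+r_{i+1}\quad(1\le i\le d),\qquad
\alpha_{d+1}+r_{d+1}<0
\end{equation}
define a class $\A$ with no flip, and $\A-sI\subset\A$ for $s\ge0$.
\end{lem}

\begin{proof}
The functions $\alpha_i+r_i$ are convex, and $\alpha_i-r_i$ is concave for
$i\le d$. They are invariant under conjugation by $\g$, and all decrease by
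$s$ when $sI$ is subtracted. It remains to exclude a flip $\delta$.

Extend $\delta$ as in the proof of Theorem~\ref{thm:main}. Each $|\delta_k|$
is periodic, and $\delta_k(\tau)=-\delta_k(0)$ for $k\le d$. Let $i$ be the
least index such that $|\delta_i|=\max_k|\delta_k|$ at some time $t_0$. If
$i=d+1$, this block is always the largest, so its norm strictly decreases,
which is impossible. If $i\le d$, put
$\omega=\max_{k>i}|\delta_k|/|\delta_i|$. Almost everywhere on the set where
$\omega$ is near $1$, we have for some $k>i$
\[
\dot\omega/\omega\le\alpha_k+r_k\max(1,1/\omega)-\alpha_i+r_i\max(1,\omega)<0,
\]
because \eqref{eq:test} holds uniformly on $K$. Hence $\omega\le1$ after
$t_0$. So $|\delta_i|$ remains maximal and never vanishes. This contradicts
its change of sign.
\end{proof}

Condition \eqref{eq:test} imposes no sign on the couplings and allows $d$
unstable directions. Take $d=1$ with the first coordinate along $\Mall$. Then
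it is a single condition that serves for all permutations and all $T$, which
is the kind of condition asked for in~\cite{GS}. It is only an easy special
case of Theorem~\ref{thm:main}(i), and is close to the cone conditions
of~\cite{RAS,Te}.

\subsection{Examples}

\subsubsection{A bistable population}
Let $\bar x$ be the mean of the $x_i$, let $\beta>1$, and consider
\[
\dot x_i=-x_i+\beta\tanh x_i+k(\bar x-x_i)+u_i(t).
\]
For $u=0$ there are several equilibria, so the system is not contracting in
any metric. With $d=1$ as above, $\alpha_1\ge-1$, $\alpha_2\le\beta-1-k$ and
$r_1=r_2\le\beta/2$. So \eqref{eq:test} holds uniformly if $k>2\beta$, and
solutions are then bounded in forward time for bounded inputs. For every
permutation $\g$ and every bounded $(\g,T)$-symmetric input, all solutions
therefore converge to $(\g,T)$-symmetric ones.

\subsubsection{Contraction toward $\Mall$ is not enough}
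Let $\g$ exchange two neurons. In the coordinates $(x_1\pm x_2)/\sqrt2$ we have
$\g=\operatorname{diag}(1,-1)$, and every field of class $\{A:A_{22}<0\}$
contracts toward $\Mall$. This class contains $-I$ and
\[
A=\begin{pmatrix}1&-\sqrt2\\ \sqrt2&-1\end{pmatrix},\qquad
A^2=-I,\qquad e^{\pi A}=-I .
\]
The solution from $(1,0)$ is a flip. By Theorem~\ref{thm:main}, some smooth
$h$-equivariant network contracts toward $\Mall$ and has a stable periodic
solution that is not $h$-symmetric. So the spatial condition of~\cite{GS}
does not carry over unchanged.

\section{Discussion}

For an open convex class of Jacobians, transfer of spatio-temporal symmetry is
decided by one reachability question for a linear differential inclusion. The
answer is compatible with multistability, so a network can keep a memory while
its input selects the pattern.

The results have limits. The criterion is exact for a class and for all
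periods together, and an individual system in a class with flips may still
transfer its symmetry. Theorem~\ref{thm:spatial} is only a sufficient
condition, and it assumes equivariance rather than mere flow-invariance of
$\Fix\g$. Finally, we work with bounded Jacobians in fixed coordinates. We do
not cover the state-dependent metrics allowed for full contraction
in~\cite{GS}, nor the infinite-dimensional settings of~\cite{An,SS,Te}.

\section{Appendix}

Throughout the appendix, $\A$ has no flip.

\subsection{Neutral lines and proof of Lemma \ref{lem:noflip}}\label{app:lines}
Apply Theorem~\ref{thm:selgrade} to $K\subset\A$, and write $\R_+=[0,\infty)$.
Part (a) below passes from projective space to the sphere and then to $\R^n$.
This follows ideas from bilinear control~\cite{CK,CRS,Co}.

\begin{lem}\label{lem:lines}
\leavevmode
\begin{itemize}
\item[(a)] $\g E_j(A)=E_j(\g A\g^{-1})$ for all $j$. Each neutral $E_j(A)$ is
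spanned by a continuous unit vector $e_j(A)$ with
$\g e_j(A)=e_j(\g A\g^{-1})$ and $\Phi(t,A)e_j(A)\in\R_+e_j(\theta_tA)$.
\item[(b)] $F_j(A)$ depends only on the past $A|_{(-\infty,0]}$, and $G_j(A)$
only on the future $A|_{[0,\infty)}$. For neutral $j$ the same holds for the
half-spaces $F_j^+=F_{j-1}+\R_+e_j$ and $G_j^+=\R_+e_j+G_{j+1}$, respectively.
\item[(c)] For neutral $j$, the cone $\Co_j=\bigcup_A\R_+e_j(A)$ is closed and
$\g$-invariant. Any two of the cones $\pm\Co_j$ meet only at $0$.
\item[(d)] Let $\delta\ne0$ be a solution with signal $A$. If
$(\theta_{t_k}A,\delta(t_k))\to(A,\delta(0))$ for some $t_k\to\infty$, then
$\delta(0)\in E_j(A)$ for a neutral $j$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The map $(A,v)\mapsto(\g A\g^{-1},\g v)$ commutes with the flow, so it
permutes the bundles. It preserves their order in
Theorem~\ref{thm:selgrade}(b), so it fixes each of them.

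Let $E_j$ be neutral, and let $D$ be the compact set of unit vectors of
$\bigcup_AE_j(A)$. Say that $v$ \emph{leads to} $w$ if $v\re cw$ for some
$c>0$. Lemma~\ref{lem:steer} absorbs the jumps in
Theorem~\ref{thm:selgrade}(a). Hence, for $v,w\in D$, the vector $v$ leads to
$w$ or to $-w$. In particular $v$ leads to itself, because if it leads to $-v$
then $-v$ leads to $v$. By openness, leading to each other is an equivalence
relation on $D$ with open classes. So all vectors in a connected subset of $D$
lead to each other.

If $\dim E_j\ge2$, then $D$ is connected, and we put $D'=D$. If $\dim E_j=1$,
the bundle has a continuous unit section $e_j$, since $\U$ is compact and
convex. By continuity the flow preserves its orientation, and
$\g e_j(A)=\pm e_j(\g A\g^{-1})$ with a constant sign. If the sign is negative
we put $D'=e_j(\U)$. We must exclude these two cases. In both, $D'$ is compact,
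connected and invariant under $-\g^{-1}$. Fix $v\in D'$. Then
$v\re-c\g^{-1}v$ for some $c>0$, and it remains to adjust $c$.

The set $\Lambda=\{\lambda:v\re e^\lambda v\}$ is an open additive
subsemigroup of $\R$. Since $E_j$ is not contracting, for each integer $N\ge1$
there is a solution $\delta_N$ in $E_j$ with $\delta_N(0)\in D'$ and
$|\delta_N(N)|\ge\frac12$. Along a subsequence, $\delta_N(0)\to v'$ and
$\delta_N(N)/|\delta_N(N)|\to v''$, with $v',v''\in D'$. Choose $c',c''>0$ with
$v\re c'v'$ and $v''\re c''v$, and choose $\eps>0$ with
$K\pm\eps I\subset\A$. Add $\eps I$ to the signal of $\delta_N$. By openness,
for large $N$ in the subsequence,
\[
v\ \re\ c'\delta_N(0)\ \re\ c'e^{\eps N}\delta_N(N)\ \re\
c'c''e^{\eps N}|\delta_N(N)|\,v .
\]
So $\Lambda$ contains a positive number. Since $E_j$ is not expanding, the same
argument with $|\delta_N(N)|\le2$ and $-\eps I$ gives a negative number. Being
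an open semigroup, $\Lambda$ contains a half-line $[R,\infty)$, and hence all
of $\R$. Therefore $v\re v/c\re-\g^{-1}v$, which is a flip.

(b) Let $A,A'$ have the same future. If $G_j(A)\ne G_j(A')$, choose
$w\in G_j(A)\setminus G_j(A')$ and $w'\in G_j(A')\setminus G_j(A)$. By
Theorem~\ref{thm:selgrade}(b), both $|\Phi(t,A)w|/|\Phi(t,A)w'|$ and its
inverse tend to $0$, which is absurd. Along the segment from $A$ to $A'$, the
spaces $G_j$ and $G_{j+1}$ are thus constant, and $e_j$ moves continuously in
$G_j\setminus G_{j+1}$. So $G_j^+$ is constant too. Reversing time gives the
claims on $F_j$ and $F_j^+$.

(c) Closedness and invariance follow from (a). Suppose
$v=\sigma'e_i(A')=\sigma''e_j(A'')$, with signs $\sigma',\sigma''$ and $i\le j$.
Let $A$ have the past of $A'$ and the future of $A''$. Then
$v\in\sigma'F_i^+(A)\cap\sigma''G_j^+(A)$. This forces $i=j$ and
$\sigma'=\sigma''$.

(d) The point $(A,[\delta(0)])$ is recurrent, so it lies in some
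$\mathbb PE_j$. This bundle is neutral because $|\delta(t_k)|\to|\delta(0)|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noflip}]
Suppose $v\re-\g^lv$. Applying $-\g^l$ repeatedly, we return to $v$ after $2p$
steps. This gives a periodic solution through $v$ and $-\g^lv$, with a periodic
signal in some $K$. By (a) and (d), it stays in one of the cones $\pm\Co_j$.
That cone contains both $\g^lv$ and $-\g^lv$, which contradicts (c).
\end{proof}

\subsection{Chain recurrent points are periodic}
The next proof rests on the elementary fact that, in a tournament with a
vertex-transitive automorphism group, all players have the same score.

\begin{lem}\label{lem:sep}
Let $f$ be $h$-equivariant with Jacobians in $K$, and let $R>0$. There are
$\eps,\rho>0$ with the following property. Let $g$ be $h$-equivariant with
Jacobians in $K$, and let $|g-f|+|Dg-Df|\le\eps$ everywhere. Then every minimal
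set $X\subset B_R$ of the map $P$ of $g$ is a periodic orbit whose points are
at least $\rho$ apart. In particular these periods are uniformly bounded.
\end{lem}

\begin{proof}
Let $A_{ab}\in\U$ be the signal \eqref{eq:secant} for the solutions of $g$
through $a$ and $b$. It is continuous in $(a,b)$, and
$\theta_{pT}A_{ab}=A_{P^pa,P^pb}$. Each $a\in X$ is recurrent for $P^p$, since
$X$ is a finite union of minimal sets of $P^p$. Let $b\ne a$ be on the orbit of
$a$. By Lemma~\ref{lem:lines}(d), $b-a$ lies in a neutral line $E_j(A_{ab})$.
By continuity this holds for all distinct $a,b\in X$. For such points put
$\sigma(a,b)=\pm1$ according as $b-a\in\pm\bigcup_j\Co_j$, and put
$\sigma(a,a)=0$. By Lemma~\ref{lem:lines}(a,c), $\sigma(Pa,Pb)=\sigma(a,b)$.
We need two facts, with constants independent of $g$ and $X$.

First, let $\xi_A$ be the linear form equal to $1$ on each $e_j(A)$ and to $0$
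on the non-neutral bundles. These forms are uniformly bounded, and the $e_j$
are uniformly continuous on $\U$. Two signals are close in $\U$ if they are
uniformly close on a long interval $[-N,N]$. For small $\eps$ and $\rho_1$,
this applies to $A_{ab}$ and $A_{cc}$ whenever $a,b\in X$ are within $\rho_1$
of $c\in X$, by Gronwall's inequality and the continuity of $Df$. Then
$\xi=\xi_{A_{cc}}$ is positive on each $e_j(A_{ab})$, so
\[
\sigma(a,b)=\sign\xi(b-a)\qquad\text{if }|a-c|,\,|b-c|\le\rho_1 .
\]
In particular $\xi$ is injective on this part of $X$.

Second, the unit vectors of $\bigcup_j\Co_j$ and their negatives form disjoint
compact sets. So $\sigma$ is locally constant off the diagonal, and there is
$\rho\in(0,\rho_1)$ such that $\sigma(a,b)=\sigma(a,c)$ whenever $|b-c|<\rho$
and $|a-c|>\rho_1$.

Now let $b,b'\in X$ be at distance less than $\rho$ from $c$, with
$\xi(b)<\xi(b')$. The two facts give
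\begin{equation}\label{eq:score}
\sigma(a,b)\le\sigma(a,b')\qquad\text{for all }a\in X .
\end{equation}
The inequality is strict if $|a-c|\le\rho_1$ and $\xi(b)\le\xi(a)\le\xi(b')$.

Let $\pi$ be an invariant probability measure on $X$. It has full support, and
the score $S(b)=\int\sigma(a,b)\,d\pi(a)$ satisfies $S\circ P=S$. Suppose $X$
is infinite. Then $\pi$ has no atoms, so $S$ is continuous by dominated
convergence, and constant by minimality. Near an accumulation point $c$,
choose three points with $\xi(b)<\xi(a)<\xi(b')$. Then \eqref{eq:score} is
strict on a neighborhood of $a$, so $S(b)<S(b')$, a contradiction.

Thus $X$ is a periodic orbit, and $S$ is again constant. If two of its points
$b,b'$ were less than $\rho$ apart, \eqref{eq:score} would hold for a suitable
labeling and be strict at the atom $a=b$. This is the same contradiction.
\end{proof}

In the next three lemmas, $P$ is the map of any $h$-equivariant field with
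Jacobians in $K$, and $\eta=\eta(K,T)$.

\begin{lem}\label{lem:periodic}
Every chain recurrent point of $P$ is periodic.
\end{lem}

\begin{proof}
Let $z$ be chain recurrent. Closed chains at $z$ can be repeated, and as the
jumps shrink they pass arbitrarily near any given $P^{-k}z$. So the backward
orbit of $z$ is bounded. Its limit set contains a minimal set, which is a
periodic orbit by Lemma~\ref{lem:sep}. Let $q$ be the period and $Q=P^q$. Some
point $a=Qa$ of that orbit is a limit point of $(Q^{-k}z)_{k\ge0}$. Hence
there are chains for $Q$, with arbitrarily small jumps, from $z$ into any
neighborhood of $a$.

Suppose $v=z-a\ne0$, and put $\rho=\eta|v|$. Let $M\ge1$ be a Lipschitz
constant of $Q^{-1}$, and let $0<\eps<\min(\rho,\eta/(2M))$. Take an
$\eps^2$-chain $z_0=z,\dots,z_N$ for $Q$, stopped at the first point with
$|z_N-a|\le\eps$. For $k<N$,
\begin{equation}\label{eq:step}
|z_{k+1}-a|\ \ge\ \frac{|z_k-a|}{2M}\ \ge\ \frac{\eps^2}{\eta}.
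\end{equation}
So \eqref{eq:pair} applies to each step, and $v\rg z_k-a$ for $1\le k\le N$.

Let $y_\eps$ be the point that follows the last $z_k$ with $|z_k-a|>\rho$. By
\eqref{eq:step}, $|y_\eps-a|\ge\rho/(2M)$, and the number of later points tends
to infinity as $\eps\to0$. Along a subsequence, $y_\eps$ therefore tends to a
point $y\ne a$ with $|Q^ky-a|\le\rho$ for all $k\ge0$.

Choose $\eps$ in this subsequence and $k\ge1$ so that $y_\eps$ is very close to
$y$ and $Q^{-k}z$ is very close to $a$. Then
\[
|(y-Q^{-k}z)-(y_\eps-a)|\le\eta|y_\eps-a|,\qquad
|(Q^ky-z)+v|\le\eta|v| .
\]
By \eqref{eq:pair}, $v\rg y_\eps-a\rg-v$, which contradicts
Lemma~\ref{lem:noflip}. So $z=a$.
\end{proof}

\subsection{One subharmonic forces another}
Call a periodic point of $P$ \emph{subharmonic} if it is not fixed. Let
$X=\{x_k=P^kx_0:k\in\mathbb Z/q\}$ be an orbit of least period $q\ge2$, and let
$2d$ be the least distance between two of its points. We first find a bounded
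solution between $x_0$ and $x_1$. The idea of looking between two ordered
solutions comes from monotone dynamics~\cite{DH}. Here, however, the cones
$\Co_j$ need not be convex, so we cannot assume that they define an order.

\begin{lem}\label{lem:between}
There is a point $w$ with $|w-x_0|=d$ whose full orbit is bounded and has no
fixed point of $P$ in its closure.
\end{lem}

\begin{proof}
Let $x,y$ be the solutions through $x_0,x_1$, and let $B$ be their signal
\eqref{eq:secant}. By periodicity and Lemma~\ref{lem:lines}(d), after changing
the sign of $e_j$ if needed, $y(t)-x(t)\in\R_+e_j(\theta_tB)$ for a neutral
$j$.

Fix $N>0$, and consider the solutions $z$ with
$z(-N)\in x(-N)+F_j(\theta_{-N}B)$. They include $x$ and $y$. For two of them,
$z$ and $z'$, let $A$ be their signal \eqref{eq:secant} on $[-N,N]$ and let
$A=B$ elsewhere. By Lemma~\ref{lem:lines}(b),
\begin{equation}\label{eq:glue}
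\begin{gathered}
z'(N)-z(N)\in F_j(\theta_NA),\\
G_{j+1}(\theta_NA)=G_{j+1}(\theta_NB)=:G,\qquad
G_j^+(\theta_NA)=G_j^+(\theta_NB).
\end{gathered}
\end{equation}
The angle between $F_j$ and $G_{j+1}$ is bounded below on $\U$. So the
continuous map $z(-N)\mapsto z(N)\bmod G$ shrinks distances by at most a
bounded factor, which depends on $N$. It is therefore injective with closed
image. Its domain and target have the same dimension, so it is a homeomorphism
by invariance of domain.

Hence there is a continuous path of such solutions $z_\lambda$, with $z_0=x$,
$z_1=y$ and
\[
z_\lambda(N)\equiv(1-\lambda)x(N)+\lambda y(N)\pmod G,\qquad0\le\lambda\le1 .
\]
Apply \eqref{eq:glue} to the pairs $(x,z_\lambda)$ and $(z_\lambda,y)$. At time
$N$ each difference lies in $F_j\cap G_j^+=\R_+e_j$ for its own signal. So
$z_\lambda-x$ and $y-z_\lambda$ lie in $\Co_j$ throughout $[-N,N]$. Choose
$\lambda$ with $|z_\lambda(0)-x_0|=d$, and let $N\to\infty$ along a subsequence
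on which $z_\lambda(0)$ converges to a point $w$. Since $\Co_j$ is closed and
$\g$-invariant,
\begin{equation}\label{eq:between}
P^kw-x_k\in\Co_j,\qquad x_{k+1}-P^kw\in\Co_j\qquad(k\in\mathbb Z).
\end{equation}

Since $\Co_j\cap-\Co_j=\{0\}$, there is $c>0$ with $|v+v'|\ge c|v|$ for all
$v,v'\in\Co_j$. So \eqref{eq:between} gives $|P^kw-x_k|\le|x_{k+1}-x_k|/c$, and
the orbit is bounded.

Suppose $P^{k_i}w\to a=Pa$. We may assume that all $k_i$ equal $k$ modulo $q$.
The second relation in \eqref{eq:between} at $k_i$ gives $x_{k+1}-a\in\Co_j$.
The first at $k_i+1$ gives $a-x_{k+1}\in\Co_j$. So $a=x_{k+1}$, which is not
fixed.
\end{proof}

\begin{lem}\label{lem:another}
$P$ has a subharmonic point at distance more than $\eta d/2$ from $X$.
\end{lem}

\begin{proof}
Suppose not, and take $w$ from Lemma~\ref{lem:between}. All forward and
backward limit points of its orbit are subharmonic, by
Lemmas~\ref{lem:periodic} and~\ref{lem:between}. So there are a large multiple
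$k$ of $q$ and indices $i,l$ with
\[
|P^{-k}w-x_i|\le\eta d,\qquad|P^kw-x_l|\le\eta d .
\]

If $i=l$, put $v=w-x_i$, so that $|v|\ge d$. The map $P^k$ sends the pair
$(P^{-k}w,w)$ to $(w,P^kw)$. So \eqref{eq:pair} gives $v\rg-v$.

If $i\ne l$, put $m=l-i$ and $v_r=x_r-x_0$ for $r\ne0$ in $\mathbb Z/q$. For
fixed $r$, the vectors $x_{s+r}-x_s$ are all related to each other by $\rg$.
Apply \eqref{eq:pair} to the pair $(x_{i-r},P^{-k}w)$ over $2k$ steps. This
gives $v_r\rg v_{r+m}$ whenever $r\ne0$ and $r+m\ne0$. Running through the
nonzero multiples $m,2m,\dots,-m$ of $m$, we obtain
\[
v_m\ \rg\ v_{-m}=x_{-m}-x_0\ \rg\ x_0-x_m=-v_m .
\]

Both cases contradict Lemma~\ref{lem:noflip}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fixed}}\label{app:homotopy}
By Lemma~\ref{lem:periodic} it suffices to exclude subharmonic points. We
follow them along a homotopy, a classical device (see for instance~\cite{MY}).

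\begin{proof}
Suppose $f$ has a subharmonic point. Choose $A_0\in\A$ that commutes with $\g$
and has no eigenvalue on the imaginary axis: average the conjugates of any
element of $\A$, then add a small multiple of $I$. Let $\chi$ be the cutoff
\eqref{eq:cutoff}, with $r_0\ge1$ so large that $B_{r_0}$ contains the
subharmonic solution. Put
\[
f_s(x,t)=A_0x+s\,\chi(|x|)\big(f(x,t)-A_0x\big),\qquad0\le s\le1 .
\]
These fields are $h$-equivariant. Since $|f(x,t)-A_0x|\le C|x|$ for $|x|\ge1$,
the Jacobian $Df_s$ is within $O(\eps)$ of the segment $[A_0,Df]$. So we can
fix $\eps$ and $K$ such that all the $Df_s$ lie in a compact subset of the
interior of $K$.

The functions $f_s-A_0x$ are uniformly bounded. By the exponential dichotomy
of $A_0$, one ball $B_R$ contains all periodic solutions of all fields that
differ from $A_0x$ by at most this bound.

Let $\Sigma$ be the set of $s$ for which $f_s$ has a subharmonic point. Then
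$1\in\Sigma$ and $0\notin\Sigma$. The set $\Sigma$ is closed. Indeed, if
$s_i\to s$ with $s_i\in\Sigma$, Lemma~\ref{lem:sep} applied to $f_s$ shows that
the subharmonic orbits have bounded periods and uniformly separated points. A
subsequence of them therefore converges to a subharmonic orbit of $f_s$.

Let $s_*=\min\Sigma>0$. Let $X$ be a subharmonic orbit of $f_{s_*}$, with $q$
and $d$ as above, and let $x_k(t)$ be the solution through $x_k$. These
solutions stay a positive distance apart, and $hx_k=x_{k+1}$. For small $r>0$
the tubes $|x-x_k(t)|\le r$ are disjoint. Let $\psi$ be a smooth function with
values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[r,\infty)$. For
$s<s_*$ put
\[
g=f_s+\sum_{k\in\mathbb Z/q}\psi\big(|x-x_k(t)|\big)\,(f_{s_*}-f_s).
\]
This field is $h$-equivariant, has $X$ as an orbit, and equals $f_s$ outside
the tubes. Pointwise it is a convex combination of $f_s$ and $f_{s_*}$, so its
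periodic solutions lie in $B_R$.

For fixed $r$, $g$ and $Dg$ tend uniformly to $f_{s_*}$ and $Df_{s_*}$ as
$s\uparrow s_*$. Take $s$ so close to $s_*$ that $Dg$ lies in $K$ and that
Lemma~\ref{lem:sep}, applied to $f_{s_*}$, covers $g$. Then all periodic points
of $g$ have period at most some $\bar q$ that does not depend on $r$.

Since $s\notin\Sigma$, every subharmonic solution $z$ of $g$ meets the tube
around some $x_k$. The two solutions have a common period at most
$pq\bar qT$. Gronwall's inequality therefore gives
\[
|z(0)-x_k|\le r\,e^{Lpq\bar qT}.
\]
The constants $L,q,\bar q,\eta,d$ do not depend on $r$. For small $r$, all
subharmonic points of $g$ thus lie within $\eta d/2$ of $X$. This contradicts
Lemma~\ref{lem:another}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spatial}}\label{app:spatial}

\begin{proof}
We first reduce to $\M=\{0\}$ with a virtual system, as in~\cite{PS,RS}. Let
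$x$ be a solution on a compact interval. Let $m(t)$ be its projection on $\M$,
extended by constants outside the interval. Then $\Pi x$ solves
$\dot\zeta=\Pi f(m(t)+\zeta,t)$. This field on $\M^\perp$ commutes with $\g$,
and its Jacobians lie in a fixed $K\subset\A$. Also
$x-\g x=\Pi x-\g\Pi x$. So it suffices to treat $\M=\{0\}$, with constants that
depend only on $K$, $\A$ and $\g$.

\emph{Step 1: subgroups of prime index.} Let $H\subset H'$ be subgroups of
$\langle\g\rangle$, with prime index $\ell$, and let $\beta$ generate $H'$. By
Lemma~\ref{lem:noflip}, $\A$ has no flip for $\beta$. We show that solutions in
the invariant subspace $\Fix H$ approach $\Fix H'$ uniformly exponentially.

Write such a solution as $z+y$, with $z\in\Fix H'$ and $y$ in
$W=\Fix H\cap(\Fix H')^\perp$. Then $\dot y$ is the projection on $W$ of
$f(z+y,t)-f(z,t)$. So $|\dot y|\le L|y|$, and we may assume that $y$ never
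vanishes. Moreover $y$ is a solution of the field
$g(\zeta,t)=f(z(t)+\zeta,t)-\dot z(t)$, which commutes with $\beta$. For
$0<k<\ell$, the element $\beta^k$ and $H$ generate $H'$, so $\beta^k$ fixes no
nonzero vector of $W$. Hence there is $c>0$ such that, for $v\in W$, the points
$\beta^kv$, $0\le k<\ell$, are at least $c|v|$ apart.

Choose $\eps>0$ with $K+\eps I\subset\A$. We claim that there is $\eta'>0$ such
that, for $t_2-t_1\ge1$,
\begin{equation}\label{eq:loop}
\left|\frac{y(t_2)}{|y(t_2)|}-\frac{y(t_1)}{|y(t_1)|}\right|\le\eta'
\quad\Longrightarrow\quad|y(t_2)|\le e^{-\eps(t_2-t_1)}|y(t_1)| .
\end{equation}
If the implication fails, then $|y(t_2)|=e^{s(t_2-t_1)}|y(t_1)|$ with
$s\in[-\eps,L]$. Multiply the variable by $e^{-s(t-t_1)}/|y(t_1)|$, and keep
the names $y$ and $g$. Now $y(t_1)$ and $y(t_2)$ are unit vectors, and $Dg$
lies in the compact subset $K-[-\eps,L]I$ of $\A$. On $[t_2-1,t_2]$ we have
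$|y|\ge c':=e^{-2L-\eps}$. On this interval put
\[
\tilde y=y+(t-t_2+1)\big(y(t_1)-y(t_2)\big),\qquad
\nu=\dot{\tilde y}-g(\tilde y,t),
\]
and put $\tilde y=y$, $\nu=0$ on $[t_1,t_2-1)$. Then $\tilde y\in W$,
$\nu\in\Fix H$ and $\nu=O(\eta')$. Add to $g$ the field
\[
\sum_{k=0}^{\ell-1}\psi\big(|\zeta-\beta^k\tilde y(t)|\big)\,\beta^k\nu(t),
\]
where $\psi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ beyond
$cc'/4$. The sum commutes with $\beta$, because $\beta^\ell\in H$, and its
Jacobian is $O(\eta')$. For small $\eta'$ the new field is of class $\A$ and
has the solution $\tilde y$, with $\tilde y(t_2)=\tilde y(t_1)$.

Repeat this field periodically, with period $T=t_2-t_1$. The result is
$(\beta,T)$-equivariant. It has the $T$-periodic solution $\tilde y$, and
$\beta\tilde y\ne\tilde y$. This contradicts Theorem~\ref{thm:main} and proves
\eqref{eq:loop}.

Partition the unit sphere into $J$ sets of diameter at most $\eta'$, and
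consider the times $t_0,t_0+1,\dots,t_0+N$. From the current time, go to the
last of these times at which $y/|y|$ lies in the same set. Then advance one
step if possible, and repeat. Each set is used at most once. So
\eqref{eq:loop} gives
\[
|y(t_0+N)|\le e^{(L+\eps)J}e^{-\eps N}|y(t_0)| .
\]

\emph{Step 2: induction.} Take subgroups
$\{I\}=H_0\subset\dots\subset H_r=\langle\g\rangle$ with prime indices. For a
solution $x$, put $D_i(t)=\dist(x(t),\Fix H_i)$. Then $D_0=0$ and
$D_i\le D_{i+1}$, and each $D_i$ grows at most at the exponential rate $L$.
Suppose $D_i(t)\le Ce^{-\lambda(t-t_0)}D_i(t_0)$ for all solutions. Compare $x$
with the solution that starts at time $t$ from the projection of $x(t)$ on
$\Fix H_i$. By Step 1, for a fixed large integer $N$,
\[
D_{i+1}(t+N)\le\tfrac12D_{i+1}(t)+e^{LN}D_i(t)
\le\tfrac12D_{i+1}(t)+Ce^{LN}e^{-\lambda(t-t_0)}D_{i+1}(t_0).
\]
Iteration gives an exponential estimate of the same form for $D_{i+1}$.
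Finally, $D_r$ and $|x-\g x|$ are equivalent up to constant factors.
\end{proof}

\end{document}
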